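# Compressive Identification of Active OFDM Subcarriers and Timing Offset with One Sample More Than the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sub-Nyquist samples are needed to identify an OFDM signal when neither its $K$ active subcarriers nor its timing offset is known. The receiver applies one random matrix with $M$ rows to $N_b$ consecutive windows. Razavi, Valkama and Cabric gave the recovery condition $MN_b\ge K(N_b+1)$ for a receiver that is told both the subcarriers and the offset. We show that removing this oracle costs exactly one sample in total. In the absence of noise, $MN_b\ge K(N_b+1)+1$ is necessary and sufficient for recovering the waveform and the active subcarriers with probability one, for every offset and every symbol sequence. We characterize when the offset and the symbols are also determined, and show that recovering all waveforms with one matrix takes exactly $2K(N_b+1)$ samples. Finally, given enough windows, a polynomial-time algorithm finds the offset and the subcarriers with $M=K+1$. A variant of it is consistent at every signal-to-noise ratio.

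## I. Introduction

A cognitive radio that shares a band with an OFDM transmitter must learn which subcarriers are occupied. Over a wide band it is desirable to do this below the Nyquist rate. The receiver is not synchronized to the transmitter, so each sampling window generally contains parts of two OFDM symbols.

Razavi, Valkama and Cabric [1] formulated this problem for symbols of length $N$ and timing offset $d$. Their main theorem treats the oracle-assisted case, in which the offset and the $K$ active subcarriers are known. It states that if $MN_b\ge K(N_b+1)$, the symbols can be recovered with probability one exactly when $K\le d\le N-K$. For the blind case they proposed a greedy method and evaluated it by simulation.

General results on sparse recovery do not give the blind threshold. For synchronized windows with full-rank data, $K+1$ samples per window suffice [2]–[4]. With an offset, each window lies in a subspace of dimension up to $2K$, and the corresponding count is $2K+1$. For a finite union of $D$-dimensional subspaces, $D+1$ generic measurements recover almost every signal and $2D$ recover all signals [5], [6]. These theorems concern unstructured matrices, among which the repeated block-diagonal matrices used here have measure zero. Invertibility criteria for linear systems with sparse inputs [7] assume a known system and an infinite horizon. The minimal rates in [8], [9] concern power spectra or multiband signals under other sampling architectures.

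**Our contribution:** We prove that a repeated random block has the largest possible rank on every signal space with one symbol of memory, even after an arbitrary vector is added to the space (Theorem 1). This gives the following results.

- The exact rank of the oracle matrix for all parameters, which contains both theorems of [1] (Theorem 2).
- Necessary and sufficient conditions for blind recovery, at one sample above the oracle count (Theorem 3, the main result).
- The exact threshold for recovering all waveforms with a single matrix (Theorem 4).
- A polynomial-time algorithm for every $M\ge K+1$ and every offset (Theorems 5 and 6).

The proof of Theorem 1 uses Kronecker's canonical form [10]. Without the added vector, it is closely related to known results on generic pencils [11] and on general maps of vector bundles [12], [13]. The added vector is what makes the blind result hold for every symbol sequence. The algorithm uses the MUSIC membership test [2], [3], the stacking of windows from blind channel identification [14], and a search over delays as in [15]. What is new there is the guarantee under compression.

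**Paper organization:** Section II gives the model. Section III derives the recovery conditions and Section IV presents the algorithm. Section V evaluates the bounds, and Section VI concludes. Theorem 1 is proved in the Appendix.

**Notations and Mathematical Preliminaries:** We write $\{p:q\}$ for the integers from $p$ to $q$, $\mathcal C(\cdot)$ for a column space, and $\mathbf A_L\triangleq\mathbf I_L\otimes\mathbf A$. For $k\in\{0:N_o-1\}$, *tone* $k$ is the sequence $t\mapsto e^{j2\pi kt/N_o}$. Two standard facts are used throughout.

**(V)** The Vandermonde matrix formed by $p$ consecutive samples of $q$ distinct tones has rank $\min(p,q)$. In particular, a combination of $q$ distinct tones that vanishes at $q$ consecutive integers has zero coefficients.

**(P)** A nonzero polynomial in independent continuous (atomless) random variables, real or complex, is nonzero with probability one.

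## II. System Model

We use the model of [1]. There are $N_o$ subcarriers, the cyclic prefix has length $N_{\rm CP}$, and $N=N_o+N_{\rm CP}$. The active set $\mathcal S$ has $K\ge1$ elements. The data vector $\mathbf s[n]=(s_k[n])_{k\in\mathcal S}$, $n\in\{0:N_b\}$, defines

$$u_n(t)=\frac1{\sqrt{N_o}}\sum_{k\in\mathcal S}s_k[n]\,e^{j2\pi k(t-N_{\rm CP})/N_o},\qquad t\in\mathbb Z .$$

The $n$-th transmitted symbol is $u_n(0),\dots,u_n(N-1)$. For an offset $d\in\{0:N-1\}$, the $n$-th window $\mathbf x[n]\in\mathbb C^N$ has entries

$$x_t[n]=\begin{cases}u_{n-1}(t+N-d),&0\le t<d,\\ u_n(t-d),&d\le t<N.\end{cases}\tag{1}$$

The receiver observes

$$\mathbf z[n]=\mathbf A(\mathbf x[n]+\mathbf w[n]),\qquad n\in\{1:N_b\},$$

where $\mathbf A$ is $M\times N$ with $M<N$. Unless stated otherwise, the entries of $\mathbf A$ are independent continuous random variables. The noise $\mathbf w[n]$ is zero except in Section IV-B. Stacking the windows gives the *waveform* $\mathbf x$ and the measurements $\mathbf z=\mathbf A_{N_b}\mathbf x$.

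A *candidate* is a triple $(d',\mathcal S',\mathbf s')$ with $|\mathcal S'|=K$ and arbitrary complex data. It is *consistent* if it produces $\mathbf z$. As in [1], the true data vectors all have support $\mathcal S$, so every true $s_k[n]$ is nonzero. We make the assumption $K\ll N_o$ of [1] precise as

$$4K\le N_o,\qquad\text{and also } 6K\le N\text{ if }N_b=1.\tag{2}$$

Theorems 1 and 2 do not need (2).

For two matrices $\mathbf P_0,\mathbf P_1$ of the same size, define the *pencil space*

$$\mathcal U_L(\mathbf P_0,\mathbf P_1)\triangleq\big\{(\mathbf P_0\mathbf c_{n-1}+\mathbf P_1\mathbf c_n)_{n=1}^{L}:\ \mathbf c_0,\dots,\mathbf c_L\text{ arbitrary}\big\}.$$

The sum of two pencil spaces is a pencil space, obtained by concatenating columns. By (1), $\mathbf x[n]=\mathbf P_0\mathbf s[n-1]+\mathbf P_1\mathbf s[n]$ for $N\times K$ matrices depending only on $(d,\mathcal S)$. Hence the waveforms of $L$ windows with offset $d$ and active set $\mathcal S$ form a pencil space $\mathcal U^L_{d,\mathcal S}$.

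Such a waveform consists of $L+1$ disjoint runs, one for each symbol, of lengths $d,N,\dots,N,N-d$. By (V),

$$\dim\mathcal U^L_{d,\mathcal S}=\min(d,K)+K(L-1)+\min(N-d,K)\le K(L+1).\tag{3}$$

The oracle matrix $\mathbf B_{d,\mathcal S}$ of [1] is the $MN_b\times K(N_b+1)$ matrix of the map $\mathbf s\mapsto\mathbf z$. It is block bidiagonal with blocks $\mathbf A\mathbf P_0$ and $\mathbf A\mathbf P_1$.

## III. Effects of Timing Offset

The offset couples consecutive windows. The following theorem accounts for this coupling exactly.

**Theorem 1.** *Fix matrices $\mathbf P_0,\mathbf P_1$ with $N$ rows, an integer $L\ge1$ and a vector $\mathbf x\in\mathbb C^{NL}$. Let $\mathcal V=\mathcal U_L(\mathbf P_0,\mathbf P_1)+\mathbb C\mathbf x$. With probability one,*

$$\dim(\mathbf A_L\mathcal V)=\min(ML,\dim\mathcal V).$$

*In particular, $\mathbf A_L$ is injective on $\mathcal V$ if $\dim\mathcal V\le ML$.*

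*Proof.* See the Appendix. ∎

Taking $\mathbf x=\mathbf 0$ and using (3) settles the oracle-assisted case.

**Theorem 2.** *For every $d$ and $\mathcal S$, with probability one,*

$$\operatorname{rank}\mathbf B_{d,\mathcal S}=\min\{MN_b,\ \min(d,K)+K(N_b-1)+\min(N-d,K)\}.$$

The rank equals $K(N_b+1)$ exactly under the conditions of [1]. The last step of the proof in [1] infers full column rank of $\mathbf B_{d,\mathcal S}$ from that of its two blocks. That inference needs an additional argument, since two equal blocks annihilate $\mathbf s[n]=(-1)^n\mathbf v$. Theorem 2 confirms the conclusion without using it.

We now remove the oracle. To locate the offset, the receiver needs the symbol boundaries to be visible in the waveform. The precise condition is:

**(J)** There are $n,n'\in\{1:N_b\}$ with $u_{n-1}(N)\ne u_n(0)$ and $u_{n'-1}(N-1)\ne u_{n'}(-1)$.

**Theorem 3.** *Fix any true triple $(d,\mathcal S,\mathbf s)$, with any $d\in\{0:N-1\}$. The following hold with probability one.*

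*(a) If $MN_b\le K(N_b+1)$, then every pair $(d',\mathcal S')$ with $K\le d'\le N-K$ occurs in a consistent candidate. Neither the active set nor the waveform is determined.*

*(b) If*

$$MN_b\ge K(N_b+1)+1,\tag{4}$$

*then every consistent candidate has the true waveform and the true active set.*

*(c) The true triple is the only consistent candidate if and only if (4) holds, $K\le d\le N-K$, and (J) holds.*

*Proof.* We first show that a candidate with the true waveform has $\mathcal S'=\mathcal S$.

There is a run of $2K$ consecutive samples that lies inside one symbol of each triple. If $N_b\ge2$, the true symbol with index $1$ occupies $N\ge4K$ samples and meets at most two symbols of the candidate. If $N_b=1$, the two offsets cut $N\ge6K$ samples into at most three runs. On this run the difference of the two symbols vanishes, and it is a combination of at most $2K$ tones. By (V), every tone of the true symbol occurs in the candidate. Thus $\mathcal S\subseteq\mathcal S'$, and the sets are equal.

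(a) By Theorem 2, each of the stated matrices $\mathbf B_{d',\mathcal S'}$ has rank $MN_b$, so its column space contains $\mathbf z$. When $\mathcal S'\ne\mathcal S$, the resulting waveform differs from $\mathbf x$ by the preceding paragraph.

(b) For each of the finitely many pairs $(d',\mathcal S')$, the space $\mathcal U^{N_b}_{d',\mathcal S'}+\mathbb C\mathbf x$ has dimension at most $K(N_b+1)+1\le MN_b$. By Theorem 1, $\mathbf A_{N_b}$ is injective on all these spaces with probability one. A consistent candidate therefore has waveform $\mathbf x$, and hence active set $\mathcal S$.

(c) *Necessity.* Condition (4) is necessary by (a). If $d<K$ or $d>N-K$, then $\mathbf B_{d,\mathcal S}$ has a nonzero kernel, so the data are not determined.

Now let $K\le d\le N-K$. If $u_{n-1}(N)=u_n(0)$ for all $n$, then by (1) the offset $d+1$ with symbols $u'_n(t)=u_n(t+1)$ gives the same waveform. Here offset $N$ is read as offset $0$ with the symbols renumbered. If $u_{n-1}(N-1)=u_n(-1)$ for all $n$, the same is true of offset $d-1$ with $u'_n(t)=u_n(t-1)$. So (J) is necessary.

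*Sufficiency.* By (b), a consistent candidate has waveform $\mathbf x$ and active set $\mathcal S$. Denote its symbols by $u'_n$. If $d'>d$, then for every $n\in\{1:N_b\}$,

$$u_{n-1}(t+N-d)=u'_{n-1}(t+N-d'),\qquad t\in\{0:d-1\}.$$

Since $d\ge K$, (V) extends this identity to all $t$. At $t=d$ its right side is $x_d[n]=u_n(0)$. Thus $u_{n-1}(N)=u_n(0)$ for all $n$, contrary to (J).

If $d'<d$, then $u_n(t-d)=u'_n(t-d')$ on the $N-d\ge K$ points $t\in\{d:N-1\}$, and hence for all $t$. At $t=d-1$ this gives $u_n(-1)=x_{d-1}[n]=u_{n-1}(N-1)$ for all $n$, again contrary to (J).

Therefore $d'=d$, and Theorem 2 gives $\mathbf s'=\mathbf s$. ∎

Intuitively, $K(N_b+1)$ samples are used to solve for the data under each hypothesis $(d',\mathcal S')$. The remaining sample rejects all hypotheses that cannot produce the true waveform.

Condition (J) is needed even at the Nyquist rate, as the proof shows. It is also mild. Suppose that the $s_k[n]$ are independent and uniform on constellations of $Q$ points. Given the earlier symbols, each equality excluded in (J) has probability at most $1/Q$. So (J) fails with probability at most $2Q^{-N_b}$.

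In Theorem 3 the signal is fixed before $\mathbf A$ is drawn. We next ask for one matrix that serves all signals. For $L\le N_b$, let $\mathbf H_L$ be the matrix whose $n$-th column stacks $\mathbf z[n],\dots,\mathbf z[n+L-1]$, for $n\in\{1:N_b-L+1\}$.

**Theorem 4.** *(a) If $MN_b<2K(N_b+1)$, then for every matrix $\mathbf A$ there are two candidates with different waveforms and the same measurements. They can be chosen with the same offset.*

*(b) With probability one, $\mathbf A$ has the following property. Any two candidates with the same measurements have the same waveform, provided that either*

$$MN_b\ge2K(N_b+1)\qquad\text{or}\qquad\operatorname{rank}\mathbf H_L>2K(L+1)-ML\ \text{ for some }L\le N_b .$$

*Proof.* (a) Take $d=2K$ and disjoint sets $\mathcal S,\mathcal S'$. By (2) and (3), applied with $2K$ tones, $\mathcal U^{N_b}_{d,\mathcal S}+\mathcal U^{N_b}_{d,\mathcal S'}$ has dimension $2K(N_b+1)>MN_b$. It therefore contains a nonzero vector $\mathbf x-\mathbf x'$ annihilated by $\mathbf A_{N_b}$.

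(b) With probability one, Theorem 1 holds for all of the finitely many sums $\mathcal U+\mathcal U'$, where $\mathcal U=\mathcal U^L_{d,\mathcal S}$, $\mathcal U'=\mathcal U^L_{d',\mathcal S'}$ and $L\le N_b$. Suppose that two candidates have different waveforms and equal measurements.

For each $L$, the waveforms differ on some $L$ consecutive windows. So $\mathbf A_L$ is not injective on the corresponding sum $\mathcal U+\mathcal U'$. Theorem 1 then gives $ML<\dim(\mathcal U+\mathcal U')\le2K(L+1)$, which for $L=N_b$ excludes the first condition. It also gives $\dim\mathbf A_L(\mathcal U+\mathcal U')=ML$. Hence

$$\operatorname{rank}\mathbf H_L\le\dim(\mathbf A_L\mathcal U\cap\mathbf A_L\mathcal U')\le2K(L+1)-ML,$$

which excludes the second. ∎

The rank condition can be checked from the measurements. It is the counterpart, for unsynchronized windows, of the rank-aware condition in [4].

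The waveform conclusions of Theorems 3(b) and 4(b) use only that there are finitely many pencil spaces of dimension at most $K(L+1)$. They therefore remain true when each active subcarrier has its own unknown offset.

## IV. Active Subcarrier Identification

### A. Noise-free measurements

Theorem 3 can be implemented by searching over all active sets. With more windows this search can be avoided. Let $M\ge K+1$ and set

$$L=\max\Big\{2,\ \Big\lfloor\frac K{M-K}\Big\rfloor+1\Big\},\qquad T=N_b-L+1.\tag{5}$$

Then $ML\ge K(L+1)+1$ and $L\le K+1$. Let $\mathbf e_{d',k}\in\mathbb C^{NL}$ equal tone $k$ on the positions $\{d':d'+N-1\}$ and zero elsewhere, with positions numbered from $0$. Put $\mathbf b_{d',k}=\mathbf A_L\mathbf e_{d',k}$.

> **Algorithm 1.**
>
> 1. Form $\mathbf H_L$ and compute a basis of $\mathcal C(\mathbf H_L)$.
> 2. For every $d'\in\{0:N-1\}$ and $k\in\{0:N_o-1\}$, accept the pair $(d',k)$ if $\mathbf b_{d',k}\in\mathcal C(\mathbf H_L)$.
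> 3. Output the accepted pairs.

The cost is $O\big((N_b+NN_o)(ML)^2+MN^2N_o\big)$ arithmetic operations. Let $\boldsymbol\Sigma$ be the $K(L+1)\times T$ matrix whose $n$-th column stacks $\mathbf s[n-1],\dots,\mathbf s[n+L-1]$.

**Theorem 5.** *With probability one, $\mathbf A$ has the following property. For every offset, active set and data sequence such that $\boldsymbol\Sigma$ has full row rank, Algorithm 1 outputs exactly $\{d\}\times\mathcal S$. The matrix $\boldsymbol\Sigma$ has full row rank in the following cases.*

*(i) With probability one, if the $s_k[n]$ are independent and continuous and $N_b\ge K(L+1)+L-1$.*

*(ii) With probability at least $1-\varepsilon$, if $s_k[n]=\gamma_kq_k[n]$ with fixed unknown gains $\gamma_k\ne0$ and independent uniform square-QAM symbols $q_k[n]$, and*

$$N_b\ge2K(L+1)+L-1+\log_4(1/\varepsilon).$$

*Proof.* By Theorem 1, with probability one $\mathbf A_L$ is injective on all of the finitely many spaces $\mathcal U^L_{d,\mathcal S}+\mathbb C\mathbf e_{d',k}$. We claim that on this event

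$$\mathbf b_{d',k}\in\mathbf A_L\mathcal U^L_{d,\mathcal S}\iff d'=d\text{ and }k\in\mathcal S.\tag{6}$$

The implication from right to left is clear. For the converse, injectivity gives $\mathbf e_{d',k}\in\mathcal U^L_{d,\mathcal S}$. So on $\{d:d+N-1\}$ this vector agrees with a combination $u$ of the tones in $\mathcal S$.

If $d'\ne d$, this interval splits into two nonempty runs, with $u=0$ on one and $u$ equal to tone $k$ on the other. If the zero run has length at least $K$, then $u\equiv0$ by (V). Otherwise the other run has length at least $K+1$, and $u$ equals tone $k$ everywhere. Both are impossible, because a tone never vanishes. Hence $d'=d$, and (V) gives $k\in\mathcal S$. This proves (6).

The matrix $\mathbf H_L$ is the oracle matrix for $L$ windows multiplied by $\boldsymbol\Sigma$. If $\boldsymbol\Sigma$ has full row rank, then $\mathcal C(\mathbf H_L)=\mathbf A_L\mathcal U^L_{d,\mathcal S}$, and (6) proves the first assertion.

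(i) For $i\in\{1:K\}$, let the $i$-th entry of $\mathbf s[n]$ be $1$ at $n=i(L+1)-1$ and $0$ otherwise. The first $K(L+1)\le T$ columns of $\boldsymbol\Sigma$ then form a permutation matrix. Their determinant is thus a nonzero polynomial in the data, and (P) applies.

(ii) After scaling the rows, the real and imaginary parts of each data symbol are independent and uniform on $\{\pm1,\pm3,\dots,\pm(m-1)\}$, with $m$ even. Reduce modulo $3$, into the field $\mathbb Z[j]/(3)$ of nine elements. Each residue has probability at most $(\lceil m/3\rceil/m)^2\le1/4$.

If $\boldsymbol\Sigma$ lacks full row rank, its maximal minors vanish, so its reduction has a nonzero left null vector. Fix a nonzero vector over this field, and let $l\in\{0:L\}$ index its last nonzero block. Its product with column $n$ depends nontrivially on $\mathbf s[n-1+l]$ and on no later symbol. Given the earlier symbols, this product vanishes with probability at most $1/4$. All $T$ products therefore vanish with probability at most $4^{-T}$. A union bound gives failure probability at most $9^{K(L+1)}4^{-T}\le\varepsilon$. ∎

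### B. Noisy measurements

Let the $\mathbf w[n]$ be i.i.d. zero-mean Gaussian vectors with covariance $\sigma^2\mathbf I$, independent of the data and of $\mathbf A$. Multiply $\mathbf A$ and each $\mathbf z[n]$ on the left by $(\mathbf A\mathbf A^H)^{-1/2}$. This whitens the noise and preserves (6).

Let $\hat{\mathbf R}=\mathbf H_L\mathbf H_L^H/T$. Let $\hat{\mathcal W}$ be the span of its eigenvectors whose eigenvalues exceed the smallest one by more than $T^{-1/4}$. Accept $(d',k)$ if the distance from $\mathbf b_{d',k}$ to $\hat{\mathcal W}$ is at most $T^{-1/4}$.

**Theorem 6.** *Let $M\ge K+1$, let the data be distributed as in Theorem 5(ii), and let $\sigma^2$ be arbitrary and unknown. With probability one, this rule outputs exactly $\{d\}\times\mathcal S$ for all sufficiently large $N_b$.*

*Proof.* Fix $\mathbf A$ of full row rank satisfying (6). Each column of $\mathbf H_L$ has covariance $\mathbf R=\mathbf B\boldsymbol\Gamma\mathbf B^H+\sigma^2\mathbf I$. Here $\mathbf B$ is the oracle matrix for $L$ windows and $\boldsymbol\Gamma$ is diagonal and positive definite. Since $\operatorname{rank}\mathbf B<ML$, the smallest eigenvalue of $\mathbf R$ is $\sigma^2$. The eigenvectors of the larger eigenvalues span $\mathcal W=\mathbf A_L\mathcal U^L_{d,\mathcal S}$.

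Columns whose indices agree modulo $L+1$ are i.i.d. with finite fourth moments. The law of the iterated logarithm gives $\|\hat{\mathbf R}-\mathbf R\|=O(T^{-1/3})$ almost surely. By Weyl's inequality, $\dim\hat{\mathcal W}=\dim\mathcal W$ for large $T$. The Davis–Kahan theorem [16] bounds the distance between their orthogonal projectors by a constant times $\|\hat{\mathbf R}-\mathbf R\|$ divided by the spectral gap, which is fixed.

The tested distance is thus $O(T^{-1/3})$ for true pairs. By (6), it has a positive limit for each of the other pairs. ∎

## V. Numerical Examples and Analysis

The table lists the least $M$ satisfying each condition for $N_o=32$, $N=40$ and $N_b=20$, one of the settings of [1]. The entries are computed from the theorems, not from simulation.

| Task | $K=1$ | $K=3$ | $K=5$ |
|---|---|---|---|
| Oracle-assisted recovery [1] | 2 | 4 | 6 |
| Blind recovery (Theorem 3) | 2 | 4 | 6 |
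| Blind recovery of all waveforms (Theorem 4) | 3 | 7 | 11 |
| Algorithm 1 with continuous data (Theorem 5(i)) | 2 | 4 | 8 |

In general the oracle needs $M\ge K+\lceil K/N_b\rceil$, and the blind receiver needs $M\ge K+\lfloor K/N_b\rfloor+1$. The two bounds coincide unless $N_b$ divides $K$.

Theorem 1 depends on the memory being one symbol. For an example with memory two, let $\mathbf x[n]=(\mathbf c_n,\mathbf c_{n-2})$ with $\mathbf c_n\in\mathbb C^3$, and take $L=3$ and $M=5$. The waveforms form a space of dimension $15=ML$. This space contains $(\mathbf 0,\mathbf v,\mathbf 0)$ for every $\mathbf v\in\mathbb C^6$, so no $\mathbf A_3$ is injective on it.

## VI. Conclusion

With a repeated random measurement matrix, blind recovery of a sparse OFDM waveform and its active subcarriers takes exactly $K(N_b+1)+1$ samples. This is one more than the oracle count of [1]. Recovering all waveforms with one matrix takes exactly $2K(N_b+1)$ samples.

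These thresholds concern noise-free measurements and a receiver that uses only sparsity. The polynomial-time algorithm attains $M=K+1$ for every offset, but it uses more windows than (4) requires. We do not settle whether (4) itself can be attained in polynomial time.

## Appendix: Proof of Theorem 1

We remove one dimension from each window at a time, using two lemmas. For a subspace $\mathcal V\subseteq\mathbb C^{mL}$, let $\mathcal V^\circ$ be its annihilator. It consists of the tuples of row vectors $(\mathbf y_1,\dots,\mathbf y_L)$ with $\sum_n\mathbf y_n\mathbf v_n=0$ for all $(\mathbf v_n)\in\mathcal V$. We identify such a tuple with $\mathbf y(\lambda)=\sum_n\mathbf y_n\lambda^{n-1}$. Let $\Pi_p$ denote the complex polynomials of degree less than $p$.

**Lemma 1.** *Let $\mathcal U=\mathcal U_L(\mathbf P_0,\mathbf P_1)$. There are integers $r\ge0$ and $p_1,\dots,p_r\in\{1:L\}$, and linearly independent row vectors $\mathbf f_{i,l}$, $i\in\{1:r\}$, $l\in\{0:L-p_i\}$, such that*

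$$(h_1,\dots,h_r)\longmapsto\sum_{i=1}^rh_i(\lambda)\sum_{l=0}^{L-p_i}\lambda^l\,\mathbf f_{i,l}\tag{7}$$

*is an isomorphism from $\Pi_{p_1}\oplus\dots\oplus\Pi_{p_r}$ onto $\mathcal U^\circ$.*

*Proof.* Put $\mathbf y_0=\mathbf y_{L+1}=\mathbf 0$. A tuple annihilates $\mathcal U$ if and only if $\mathbf y_{n+1}\mathbf P_0+\mathbf y_n\mathbf P_1=\mathbf 0$ for all $n\in\{0:L\}$. Equivalently,

$$\mathbf y(\lambda)(\mathbf P_0+\lambda\mathbf P_1)=\mathbf 0.\tag{8}$$

By Kronecker's theorem [10, Ch. XII], there are constant invertible matrices $\mathbf E,\mathbf G$ such that $\mathbf E(\mathbf P_0+\lambda\mathbf P_1)\mathbf G$ is block diagonal. Apart from zero columns, each block is of one of two kinds:

- a block of full row rank over $\mathbb C(\lambda)$;
- an $(\eta+1)\times\eta$ block with $\lambda$ on the diagonal and $-1$ on the subdiagonal, where $\eta=0$ means a zero row.

A block of the first kind has no nonzero left null vector. The polynomial left null vectors of a block of the second kind are $h(\lambda)(1,\lambda,\dots,\lambda^\eta)$, with $h$ a polynomial.

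Hence each polynomial solution of (8) has a unique expression $\sum_ih_i(\lambda)\sum_{l=0}^{\eta_i}\lambda^l\mathbf f_{i,l}$, where the $\mathbf f_{i,l}$ are distinct rows of $\mathbf E$. These rows are independent, so the solution has degree $\max_i(\deg h_i+\eta_i)$. Keep the blocks with $\eta_i<L$ and set $p_i=L-\eta_i$. ∎

**Lemma 2.** *Let $\mathbf P_0,\mathbf P_1$ have $m\ge2$ rows, and let $\mathcal V=\mathcal U_L(\mathbf P_0,\mathbf P_1)+\mathbb C\mathbf x$. There is an $(m-1)\times m$ matrix $\mathbf C$ with*

$$\dim(\mathbf I_L\otimes\mathbf C)\mathcal V=\min\big((m-1)L,\ \dim\mathcal V\big).$$

*Proof.* Write $\mathcal U$ for the pencil space. Define a linear functional on $\mathcal U^\circ$ by $\psi(\mathbf y)=\sum_n\mathbf y_n\mathbf x[n]$, so that $\mathcal V^\circ=\ker\psi$. For a nonzero $\mathbf v\in\mathbb C^m$, define

$$\mu_{\mathbf v}:\mathcal U^\circ\to\Pi_L,\qquad\mu_{\mathbf v}(\mathbf y)=\mathbf y(\lambda)\mathbf v .$$

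Choose $\mathbf C$ with kernel $\mathbb C\mathbf v$. Its rows form a basis of the row vectors that annihilate $\mathbf v$. So right multiplication by $\mathbf C$ identifies the annihilator of $(\mathbf I_L\otimes\mathbf C)\mathcal V$ with $\mathcal V^\circ\cap\ker\mu_{\mathbf v}$. Since $\dim\mathcal V^\circ=mL-\dim\mathcal V$, it suffices to find $\mathbf v\ne\mathbf 0$ with

$$\dim(\mathcal V^\circ\cap\ker\mu_{\mathbf v})=\max(\dim\mathcal V^\circ-L,\ 0).\tag{9}$$

If $r=0$, any nonzero $\mathbf v$ works. Otherwise, in the coordinates (7),

$$\mu_{\mathbf v}(h_1,\dots,h_r)=\sum_ih_ig_i,\qquad g_i(\lambda)=\sum_{l=0}^{L-p_i}(\mathbf f_{i,l}\mathbf v)\lambda^l .$$

The $\mathbf f_{i,l}$ are independent, so every choice of polynomials $g_i$ with $\deg g_i\le L-p_i$ arises from some $\mathbf v$. The choices below are nonzero, so they give $\mathbf v\neq\mathbf 0$.

*Case 1: $\sum_ip_i\le L$.* Take $g_i=\lambda^{p_1+\dots+p_{i-1}}$. The spaces $g_i\Pi_{p_i}$ are spanned by disjoint sets of monomials, so $\mu_{\mathbf v}$ is injective. Both sides of (9) are zero.

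*Case 2: $\sum_ip_i>L$.* Here $r\ge2$. If $\psi\ne0$, renumber the summands so that $\psi$ is nonzero on $\Pi_{p_1}$. The polynomials $(\lambda-\alpha)^{p_1-1}$, $\alpha\in\mathbb C$, span $\Pi_{p_1}$. So we can choose $\alpha$ with

$$\psi\big((\lambda-\alpha)^{p_1-1},0,\dots,0\big)\ne0.\tag{10}$$

If $\psi=0$, take $\alpha=0$. Put $\tau=\lambda-\alpha$. For a constant $\beta\ne0$, take

$$g_1=\beta,\qquad g_i=\tau^{a_i},\quad a_i=\min(p_1+\dots+p_{i-1}-1,\ L-p_i)\quad(i\ge2).$$

The space $g_1\Pi_{p_1}$ is spanned by $1,\tau,\dots,\tau^{p_1-1}$. For $i\ge2$, the space $g_i\Pi_{p_i}$ is spanned by the powers of $\tau$ with exponents in $J_i=\{a_i:a_i+p_i-1\}$.

The intervals $J_2,\dots,J_r$ cover $\{p_1-1:L-1\}$. Indeed, without the minimum they would tile $\{p_1-1:\sum_ip_i-2\}$, which contains this set. The minimum moves an interval that passes $L-1$ to the left until it ends at $L-1$, and this loses none of its points below $L$. Hence $\mu_{\mathbf v}$ is onto, and

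$$\dim\ker\mu_{\mathbf v}=\dim\mathcal U^\circ-L\ge1 .$$

This proves (9) when $\psi=0$.

If $\psi\ne0$, choose $i\ge2$ with $p_1-1\in J_i$. The tuple with

$$h_1=\tau^{p_1-1},\qquad h_i=-\beta\,\tau^{p_1-1-a_i},$$

and all other entries zero lies in $\ker\mu_{\mathbf v}$. The value of $\psi$ on it is an affine function of $\beta$ whose constant term is (10). Fix $\beta\ne0$ for which this value is nonzero. Then $\psi$ does not vanish identically on $\ker\mu_{\mathbf v}$, and

$$\dim(\mathcal V^\circ\cap\ker\mu_{\mathbf v})=\dim\mathcal U^\circ-L-1=\dim\mathcal V^\circ-L .$$

This is (9). ∎

We can now prove Theorem 1. For any matrix $\mathbf C$,

$$(\mathbf I_L\otimes\mathbf C)\mathcal V=\mathcal U_L(\mathbf C\mathbf P_0,\mathbf C\mathbf P_1)+\mathbb C\,(\mathbf I_L\otimes\mathbf C)\mathbf x,$$

which has the same form as $\mathcal V$. So Lemma 2 can be applied successively with $m=N,N-1,\dots,M+1$. The product of the resulting matrices is an $M\times N$ matrix $\mathbf A^\star$ with

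$$\dim(\mathbf A^\star_L\mathcal V)=\rho\triangleq\min(ML,\dim\mathcal V).$$

The case $\rho=0$ is trivial. Otherwise, let the columns of $\mathbf W$ be a basis of $\mathcal V$. Some $\rho\times\rho$ minor of $\mathbf A_L\mathbf W$ is nonzero at $\mathbf A=\mathbf A^\star$, so it is a nonzero polynomial in the entries of $\mathbf A$. By (P), $\operatorname{rank}(\mathbf A_L\mathbf W)\ge\rho$ with probability one. The reverse inequality holds for every $\mathbf A$. ∎
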